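# Learning with an Unknown Stationary Kernel in High Dimensions from One Autoregressive Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with a stationary kernel works well only when the kernel's spectral measure suits the data. In high dimensions, adapting to an unknown spectral measure from independent Gaussian examples is cryptographically hard, even for a single frequency. We show that temporal correlation removes this obstacle. From one labeled trajectory of a slowly varying, reversible Gaussian vector autoregression, a polynomial-time algorithm matches ridge regression with every stationary kernel of polynomially bounded statistical dimension and bandwidth. The labels are bounded but otherwise arbitrary, and no queries are made. As consequences, halfspaces and two-layer networks of bounded norm are agnostically learnable in fully polynomial time, where earlier algorithms needed exponential time in the inverse accuracy even with queries. The method also learns thresholds of parities from a random walk on the Boolean cube in polynomial time. The analysis combines 1) a nuclear norm bound that holds for all stationary kernels with 2) a way to turn lagged observations into pairs of sums that share some of their increments.

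## 1 Introduction

Let the covariates of a regression problem follow the $d$-dimensional stationary vector autoregression

$$x_{t+1}=Bx_t+(I-B^2)^{1/2}\zeta_t,\qquad t=0,1,\dots \tag{1}$$

Here $x_0,\zeta_0,\zeta_1,\dots$ are independent $N(0,I)$ vectors, and $B$ is a known symmetric matrix with eigenvalues in $[\rho,\bar\rho]\subset(0,1)$. After whitening, (1) covers every reversible Gaussian autoregression of lag one whose transition matrix has positive eigenvalues.

Each $x_t$ carries a label $y_t\in[-1,1]$. Given the trajectory, the labels are independent, and $y_t$ follows a fixed but arbitrary conditional law given $x_t$. Write $(x,y)$ for one stationary example and $\mathcal R(g)=\mathbb E(y-g(x))^2$.

For a kernel $k$ with Hilbert space norm $\|\cdot\|_k$, ridge regression with unlimited data returns

$$g_{k,\lambda}=\operatorname{argmin}_g\ \mathcal R(g)+\lambda\|g\|_k^2. \tag{2}$$

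We seek a predictor $p$, computed without knowing the kernel, such that

$$\mathcal R(p)\le\inf_{(k,\lambda)\in\mathcal K}\mathcal R(g_{k,\lambda})+\varepsilon. \tag{3}$$

The family $\mathcal K$, defined in Section 1.2, contains all stationary kernels with a given statistical dimension and bandwidth.

Our estimator represents $x$ as a sum of many small independent increments and builds a small space of features one increment at a time. Each step needs a covariance matrix between two examples that share their remaining increments. A suitable lag of (1) supplies such examples.

Section 2 states the results and Section 3 discusses their parameters. Section 4 reduces (3) to two sampling conditions, and Section 5 verifies these for the process (1). The Appendix specifies the estimator and contains the remaining proofs.

### 1.1 Prior Work and New Obstacles

For a known stationary kernel on an interval, Avron et al. [AKM+19] show that a number of label queries nearly linear in the statistical dimension suffices. They name unknown band locations as an important further direction. Meyer and Musco [MM20] formulate the problem of competing with a family of kernels. For spectral mixtures they search a net whose size is exponential in the number of components. Efficient algorithms exist for sparse and multiband spectra [CKPS16, SSWZ23, CCSW26]. These works allow unbounded labels and have errors that scale with the noise level, which (3) does not require. However, they are all univariate and all use queries.

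In high dimensions the obstacle is computational. With independent Gaussian examples, learning one noisy cosine is hard under lattice assumptions [SZB21, GVV22]. Agnostic learning of halfspaces has statistical query complexity $d^{\Omega(1/\varepsilon^2)}$ [DKPZ21]. With label queries, Diakonikolas et al. [DKK+24] learn multi-index models, taking time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$ for a halfspace or a ReLU. This is the best earlier bound we know.

On the Boolean cube, queries find all large Fourier coefficients in polynomial time [GL89, KM93], which leads to agnostic learning [GKK08]. Bshouty et al. [BMOS05] extract correlated pairs from a random walk to find the large coefficients of logarithmic degree. For arbitrary degree, and hence for thresholds of parities, the best random walk bound we know is quasi-polynomial [JW14].

Several of our tools are borrowed. Nested projections come from the tensor-train decomposition [Ose11]. They have been used for implicit moment estimation [LL22, DK24] and, closest to our use, for improper agnostic learning of quantum states [BBK+25]. Pairs of examples with a common part appear in [GL89, KM93]. Our outer loop is distribution-specific boosting [KK09, Fel10], in the form of calibrated multiaccuracy [GHK+23]. The new steps are Lemma 5(a), which brings every stationary kernel within reach of these tools, and Section 5, which makes them work without queries.

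### 1.2 Kernel Quantities

Write $e_\xi(x)=e^{i\langle\xi,x\rangle}$. A real continuous stationary kernel, normalized by $k(x,x)=1$, has the form

$$k(x,x')=\int e_\xi(x-x')\,d\mu(\xi)$$

for a symmetric probability measure $\mu$. Every $g$ in its Hilbert space can be written as $g=\int a(\xi)e_\xi\,d\mu(\xi)$ with $\int|a|^2d\mu=\|g\|_k^2$. With $k_x=k(\cdot,x)$ and $\Sigma=\mathbb E\,k_x\otimes k_x$, the *statistical dimension* is

$$s_\lambda(k)=\operatorname{tr}\,\Sigma(\Sigma+\lambda I)^{-1}.$$

Fix $s,F\ge1$ and $\lambda_0,\varepsilon\in(0,1)$. The family $\mathcal K$ consists of all pairs $(k,\lambda)$ with

$$\lambda\ge\lambda_0,\qquad s_\lambda(k)\le s,\qquad \mu\{|\xi|>F\}\le\lambda\varepsilon^2/128 .$$

We write $|\cdot|$ for the Euclidean norm and $\|g\|^2=\mathbb E|g|^2$. The map $\operatorname{clip}$ is the projection onto $[-1,1]$, and $\operatorname{sign}0=1$. Running times count real arithmetic operations, with Gaussian sampling and symmetric eigendecomposition available at polynomial cost. They include reading the trajectory and evaluating $p$ at a point.

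### 1.3 A Key Characteristic of the Competitors

A square-integrable function of two independent variables has a singular value decomposition

$$H(U,V)=\sum_l\sigma_l\,\alpha_l(U)\beta_l(V).$$

Put $\|H\|_{\rm op}=\max_l\sigma_l$ and $\|H\|_*=\sum_l\sigma_l$. Then

$$\|H\|\le\|H\|_*,\qquad |\mathbb E\,HH'|\le\|H\|_{\rm op}\|H'\|_* . \tag{4}$$

For a function $H$ of independent variables $Z_1,\dots,Z_m$, let $\vartheta(H)$ be the largest nuclear norm over the cuts $U=Z_{\le i}$, $V=Z_{>i}$ with $1\le i<m$. For a function $g$ of the covariate, define

$$\vartheta(g)=\sup\big\{\|g(u+z)\|_*:\ u,z\text{ independent and }u+z\text{ distributed as }x\big\}.$$

Thus $\|g\|\le\vartheta(g)$. If $v=\sum_ju_j(Z_j)$ is distributed as $x$, then $H=g(v)$ satisfies $\vartheta(H)\le\vartheta(g)$. Since $e_\xi(u+z)=e_\xi(u)e_\xi(z)$, we have $\vartheta(e_\xi)=1$ in every dimension and at every frequency.

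## 2 Main Results

The speed of the process enters our bounds through $\rho^{-N}$, where

$$N=\left\lceil 2F^2+\log\frac{128}{\lambda_0\varepsilon^2}\right\rceil. \tag{5}$$

**Theorem 1 (main result).** *There is an algorithm that reads one labeled trajectory of (1) and, with probability at least $1-\delta$, returns a predictor $p:\mathbb R^d\to[-1,1]$ satisfying (3). Its running time is*

$$\mathrm{poly}\Big(d,\ s,\ N,\ \frac1\varepsilon,\ \frac1{1-\bar\rho},\ \log\frac1\delta\Big)\cdot\rho^{-O(N)}.$$

The last factor is bounded when $\log(1/\rho)=O(1/N)$, a condition that does not involve $d$. A learner with label queries can simulate (1) with $B=e^{-1/N}I$, so it always attains (3) in time $\mathrm{poly}(d,s,N,1/\varepsilon,\log(1/\delta))$.

**Corollary 2.** *From one labeled trajectory of (1), each of the following can be found with probability at least $1-\delta$.*

*(a) For labels in $\{\pm1\}$, a classifier whose error exceeds that of the best halfspace by at most $\varepsilon$.*

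*(b) A predictor with $\mathcal R(p)\le\mathcal R(g)+\varepsilon$ for every network $g=\sum_jc_j\sigma_j(\langle w_j,\cdot\rangle)$, of any width, with $|w_j|=1$, $\sum_j|c_j|\le W$, and $1$-Lipschitz activations satisfying $|\sigma_j(0)|\le1$.*

*With $W=1$ in (a) and $W\ge1$ in (b), the running time is*

$$\mathrm{poly}\Big(d,\ \frac W\varepsilon,\ \frac1{1-\bar\rho},\ \log\frac1\delta\Big)\cdot\rho^{-O(W^2/\varepsilon^2)}.$$

*With label queries it is $\mathrm{poly}(d,W/\varepsilon,\log(1/\delta))$.*

The same estimator handles two other designs. In each, $s_\lambda$ and $\vartheta$ refer to the stated law of $x$.

**Theorem 3.** *The following hold with probability at least $1-\delta$.*

*(a) Let $x$ be uniform on $[0,1]^d$. Non-adaptive label queries attain (3) in time $\mathrm{poly}(d,s,1/\varepsilon,\log(F/\lambda_0),\log(1/\delta))$.*

*(b) Let $x_t$ be the stationary walk on $\mathbb Z_2^d$ that resamples one uniformly chosen coordinate at each step. From one labeled trajectory, in time $\mathrm{poly}(d,s,1/\varepsilon,\log(1/\delta))$, one can:*

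- *attain (3) over all shift-invariant kernels and all $\lambda>0$ with $s_\lambda(k)\le s$;*
- *output a list containing every parity $\chi$ with $|\mathbb E\,y\chi(x)|\ge\varepsilon$;*
- *learn $y=\operatorname{sign}g(x)$ to error $\varepsilon$, whenever $g=\sum_\chi c_\chi\chi$ satisfies $|g|\ge1$ and $\sum_\chi|c_\chi|\le s$.*

The last item is polynomial-time learning of thresholds of parities from a random walk. For deterministic labels it also applies to the walk that flips one coordinate per step, since the learner can insert repeated points.

## 3 Remarks on the Main Quantities

### 3.1 The Speed of the Process

The trajectory must last long enough to explore the distribution, which accounts for $1/(1-\bar\rho)$. It must also move slowly relative to the bandwidth, which accounts for $\rho^{-O(N)}$. Under a standard assumption, the second requirement cannot be dropped.

In binary-secret learning with errors (LWE), one sees independent pairs $(a,b)$ with $a$ uniform on $[0,1)^d$. The task is to decide whether $b$ is uniform and independent of $a$, or

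$$b=\langle a,w\rangle+e\pmod 1$$

for a hidden $w\in\{0,1\}^d$ and centered Gaussian noise $e$. We take the noise level to be inverse polynomial in $d$ and at most $1/100$. This problem is believed to be hard; see [BLP+13, GVV22].

**Proposition 4.** *Let $B=\rho I$ with $0\le\rho<1$. Suppose an algorithm with running time $T$ attains (3), with probability $0.9$, for $s=2$, $\lambda_0=1/100$ and $\varepsilon=1/10$. If*

$$(1-\rho^2)F^2\ge2d\log(CdT)$$

*for a sufficiently large universal constant $C$, then LWE in dimension $d$ can be solved with constant advantage in time $\mathrm{poly}(d,T)$.*

Take $(1-\rho^2)F^2=4d^2$ and any $\rho$ with $1/(1-\rho)\le\mathrm{poly}(d)$. A running time polynomial in $d$, $F$ and $1/(1-\rho)$ would then break LWE. If LWE needs time $\exp(d^{\Omega(1)})$, learning needs time exponential in a power of $(1-\rho)F^2$.

### 3.2 Bounds

The next lemma contains everything we use about kernels. It is proved in Appendix B.

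**Lemma 5.** *Let $g=g_{k,\lambda}$.*

*(a) For any law of $x$ and any stationary kernel on $\mathbb R^d$ or $\mathbb Z_2^d$, we have $\vartheta(g)\le\sqrt{s_\lambda(k)}$.*

*(b) Let $(k,\lambda)\in\mathcal K$. If an orthogonal projection $P$ on $L^2$ satisfies $\|e_\xi-Pe_\xi\|^2\le\lambda_0\varepsilon^2/128$ for all $|\xi|\le F$, then $\|g-Pg\|\le\varepsilon/8$.*

### 3.3 Assumptions We Avoid

The spectral measure need not be sparse or parametric, and it need not lie near a low-dimensional subspace. Indeed $s_\lambda(k)\le1/\lambda$ always holds, so the choice $s=1/\lambda_0$ admits every kernel that meets the bandwidth condition.

For an atomic measure, $s_\lambda(k)$ is at most the number of atoms, however close they are. Moreover, $N$ depends only logarithmically on $1/\lambda_0$. Competitors may therefore have clustered frequencies with exponentially large, cancelling coefficients. This is possible because the estimator never identifies a frequency.

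## 4 Prediction Error for Nested Projections

Expanding the square gives, for all $p$ and $g$,

$$\mathcal R(p)-\mathcal R(g)\le2\,|\mathbb E(y-p)g|+2\,|\mathbb E(y-p)p| . \tag{6}$$

It therefore suffices to make the residual $y-p$ nearly uncorrelated with $p$ and with every competitor.

Let $Z=(Z_1,\dots,Z_m)$, $m\ge2$, have independent components. Suppose it is jointly distributed with $(x,y)$, and that $y$ is conditionally independent of $Z$ given $x$. For each $j$, fix an efficiently computable vector $b_j(Z_j)$ of at most $q$ real orthonormal functions. Let $\Pi_j$ project onto their span in the $j$th variable, and put $\Pi=\Pi_1\cdots\Pi_m$.

We need two kinds of access to the data.

> **(C1)** We can draw independent copies of $(x,y)$. We can also efficiently compute a map $Z(x,\omega)$ that, for a random seed $\omega$, has the conditional law of $Z$ given $x$.

> **(C2)** For each $1\le i<m$ there is a random variable $S_i$ that determines $Z_{>i}$ and is independent of $Z_{\le i}$. We can draw independent pairs $(U,x,y),(U',x',y')$, each consisting of two copies of $(Z_{\le i},x,y)$ that are conditionally independent given a common value of $S_i$.

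The variable $S_i$ need not be observed.

**Theorem 6.** *Let $\tau\in(0,1)$. Under (C1) and (C2), an algorithm using $\mathrm{poly}(m,q,1/\tau,\log(1/\delta))$ draws, evaluations and operations returns a predictor $p$ with values in $[-1,1]$. With probability at least $1-\delta$,*

$$|\mathbb E\,(y-p(x))\,\Pi H(Z)|\le\tau\,\vartheta(H)\quad\text{for all }H, \tag{7}$$

$$|\mathbb E(y-p)p|\le\tau,\qquad|\mathbb E(y-p)\operatorname{sign}p|\le\tau . \tag{8}$$

*The number of draws of each kind can be fixed in advance.*

The proof is in Appendix A. With queries, (C2) is met by holding some coordinates fixed and resampling the rest. The process (1) moves all coordinates at once, so it calls for a different choice of $Z$.

## 5 Splitting the Autoregressive Process

Fix $\eta\in(0,1)$ and put $\Delta=\eta/\log(1/\rho)$. Let $m$ be the least integer with $\bar\rho^{(m-1)\Delta}\le\eta$. Then

$$2\le m\le2+\frac{\log(1/\eta)\log(1/\rho)}{\eta(1-\bar\rho)} . \tag{9}$$

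Define $D_j=B^{(j-1)\Delta}-B^{j\Delta}$ for $j<m$, and $D_m=B^{(m-1)\Delta}$. Since $1-\rho^\Delta=1-e^{-\eta}\le\eta$,

$$0\preceq D_j\preceq\eta I,\qquad\sum_{j>i}D_j=B^{i\Delta}\quad(0\le i<m).$$

Let $Z_1,\dots,Z_m\sim N(0,I_d)$ and $w\sim N(0,(1-\rho)I_d)$ be independent, and set

$$v=\sum_{j=1}^mD_j^{1/2}Z_j,\qquad x=\sqrt\rho\,v+w . \tag{10}$$

Both $v$ and $x$ are standard Gaussian. Draw $y$ from its conditional law given $x$. Take $b_j(Z_j)=(1,Z_j)$, so that $q=d+1$.

The increments in (10) may be much finer than one step of (1). The term $w$ provides the slack needed to round their times to integer lags.

**Lemma 7.** *For the variables in (10), any prescribed $n$ draws of the kinds in (C1) and (C2) can be produced, up to total variation $\delta$, from a trajectory of length*

$$O\Big(\frac n{1-\bar\rho}\log\frac{2nd}{\eta\delta}\Big).$$

*Each draw, and each evaluation of $Z(x,\omega)$, takes $\mathrm{poly}(m,d)$ further operations.*

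*Proof.* For the map in (C1), let $\omega=(Z^0,x^0)$ be an independent copy of $(Z,x)$. Gaussian conditioning gives

$$Z_j(x,\omega)=Z_j^0+\sqrt\rho\,D_j^{1/2}(x-x^0).$$

For (C2), fix $i$ and put $\ell=\lceil i\Delta\rceil\ge1$. The eigenvalues of $B^{\ell-i\Delta}$ lie in $[\rho,1]$. Hence

$$C_i:=B^\ell-\rho B^{i\Delta}\quad\text{satisfies}\quad0\preceq C_i\preceq(1-\rho)I .$$

We can thus write $w=w_1+w_2$ with independent $w_1\sim N(0,C_i)$ and $w_2\sim N(0,(1-\rho)I-C_i)$. Take $S_i=(Z_{>i},w_1)$.

Two copies $x,x'$ that are conditionally independent given $S_i$ are jointly Gaussian, with cross-covariance

$$\rho B^{i\Delta}+C_i=B^\ell.$$

So $(x,y,x',y')$ has exactly the law of $(x_t,y_t,x_{t+\ell},y_{t+\ell})$. Read these four values from the trajectory, then sample $(U,U')$ from its Gaussian conditional law given $(x,x')$. The labels are conditionally independent of $(U,U')$ given $(x,x')$, so the resulting pair has the law required by (C2).

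It remains to make different draws independent. Leave a gap of $L$ steps between the last point of one draw and the first point of the next. By the Markov property and the chain rule, the relative entropy between the joint law of the $n$ draws and the product of their laws is at most

$$n\,I(x_0;x_L)=-\frac n2\log\det(I-B^{2L})\le nd\,\bar\rho^{2L},$$

provided $\bar\rho^{2L}\le1/2$. By Pinsker's inequality, $L=O(\log(2nd/\delta)/(1-\bar\rho))$ suffices. Finally, each lag is at most $1+(m-1)\Delta=O(\log(2/\eta)/(1-\bar\rho))$. ∎

Next we express the competitors in terms of $Z$. Let $g_n$ be the Hermite component of $g$ of degree $n$, and write $g_{\le N}=\sum_{n\le N}g_n$.

**Lemma 8.** *For $N\ge1$, the function $H(Z)=\sum_{n\le N}\rho^{-n/2}g_n(v)$ satisfies*

$$\mathbb E[H\mid x]=g_{\le N}(x),\qquad\vartheta(H)\le2N\rho^{-N/2}\vartheta(g),\qquad\|H-\Pi H\|\le\sqrt\eta\,N\rho^{-N/2}\vartheta(g).$$

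*Proof.* The cross-covariance of $v$ and $x$ is $\sqrt\rho\,I$. Mehler's formula gives $\mathbb E[g_n(v)\mid x]=\rho^{n/2}g_n(x)$, which proves the first claim.

For the second, let $\mathcal U_\theta$ multiply Hermite polynomials in $Z$ of total degree $n$ by $e^{in\theta}$. This operator is a tensor product of unitaries on the individual $Z_j$, so it preserves the singular values across every cut. The degree-$n$ component of $g(v)$, as a function of $Z$, is

$$g_n(v)=\frac1{2\pi}\int_0^{2\pi}e^{-in\theta}\,\mathcal U_\theta[g(v)]\,d\theta .$$

Therefore $\vartheta(g_n(v))\le\vartheta(g)$. Summing the $N+1\le2N$ terms proves the claim.

For the third, recall that every polynomial $h$ of a standard Gaussian vector satisfies

$$\mathbb E\|\nabla^2h\|_{\rm F}^2=\sum_nn(n-1)\|h_n\|^2.$$

Write $H=h(v)$, where $h=\sum_{n\le N}\rho^{-n/2}g_n$. Applying the identity in the variable $Z_j$ gives

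$$\|(I-\Pi_j)H\|^2\le\tfrac12\,\mathbb E\big\|D_j^{1/2}\nabla^2h(v)D_j^{1/2}\big\|_{\rm F}^2\le\tfrac\eta2\,\mathbb E\operatorname{tr}\big(\nabla^2h(v)\,D_j\,\nabla^2h(v)\big).$$

The projections commute, so $I-\Pi\preceq\sum_j(I-\Pi_j)$. Using $\sum_jD_j=I$ and the identity once more,

$$\|H-\Pi H\|^2\le\tfrac\eta2\,\mathbb E\|\nabla^2h\|_{\rm F}^2\le\eta N^2\rho^{-N}\|g\|^2 .$$

Since $\|g\|\le\vartheta(g)$, the proof is complete. ∎

**Proposition 9.** *Let $N\ge1$ and $\tau\in(0,1)$. From one trajectory of (1), in time*

$$\mathrm{poly}\big(d,\ N,\ 1/\tau,\ 1/(1-\bar\rho),\ \rho^{-N},\ \log(1/\delta)\big),$$

*one can find $p:\mathbb R^d\to[-1,1]$ that with probability at least $1-\delta$ satisfies (8) and*

$$|\mathbb E(y-p)\,g_{\le N}|\le\tau\,\vartheta(g)\quad\text{for all }g\in L^2 .$$

*Proof.* Put $\tau'=\tau\rho^{N/2}/(4N)$ and $\eta=\tau'^2$. Run Theorem 6 with accuracy $\tau'$ on the draws of Lemma 7, allowing each a failure probability of $\delta/2$. The time bound follows from (9).

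Since $y-p(x)$ is conditionally independent of $Z$ given $x$, Lemma 8 yields

$$|\mathbb E(y-p)g_{\le N}|=|\mathbb E(y-p)H|\le\tau'\vartheta(H)+2\|H-\Pi H\|\le\tau\,\vartheta(g).\qquad∎$$

*Proof of Theorem 1.* The degree-$n$ Hermite component of $e_\xi$ has squared norm $e^{-|\xi|^2}|\xi|^{2n}/n!$. A Chernoff bound for the Poisson law gives

$$\|e_\xi-(e_\xi)_{\le N}\|^2\le e^{2|\xi|^2-N}. \tag{11}$$

With $N$ as in (5), Lemma 5 shows that every competitor $g=g_{k,\lambda}$ has $\|g-g_{\le N}\|\le\varepsilon/8$ and $\vartheta(g)\le\sqrt s$. Apply Proposition 9 with $\tau=\varepsilon/(8\sqrt s)$. By (6), simultaneously for all these competitors,

$$\mathcal R(p)-\mathcal R(g)\le2\big(\tau\sqrt s+2\cdot\varepsilon/8\big)+2\tau\le\varepsilon.\qquad∎$$

## 6 Conclusions

A slowly varying reversible autoregression lets a passive learner compete with every stationary kernel of polynomial statistical dimension and bandwidth in polynomial time. Under the LWE assumption, independent examples do not. The predictor is improper, its error is additive, and the polynomial in its running time has a large degree that we have not optimized. We leave open the treatment of non-reversible processes, and the gap between the exponents in Theorem 1 and Proposition 4.

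## References

- [AKM+19] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. STOC 2019.
- [BBK+25] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. STOC 2025.
- [BLP+13] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. STOC 2013.
- [BMOS05] N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. JCSS, 2005.
- [CCSW26] D. Cai, X. Chen, X. Shao, Y. Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977.
- [CKPS16] X. Chen, D. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. FOCS 2016.
- [DK24] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. Preprint, 2024.
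- [DKK+24] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. FOCS 2024.
- [DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.
- [Fel10] V. Feldman. Distribution-specific agnostic boosting. ICS 2010.
- [GHK+23] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.
- [GKK08] P. Gopalan, A. Kalai, A. Klivans. Agnostically learning decision trees. STOC 2008.
- [GL89] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.
- [GVV22] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS 2022.
- [JW14] J. Jackson, K. Wimmer. New results for random walk learning. JMLR, 2014.
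- [Kho11] B. Khoromskij. $O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling. Constructive Approximation, 2011.
- [KK09] A. Kalai, V. Kanade. Potential-based agnostic boosting. NeurIPS 2009.
- [KM93] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Comput., 1993.
- [LL22] J. Li, A. Liu. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
- [MM20] R. Meyer, C. Musco. The statistical cost of robust kernel hyperparameter tuning. NeurIPS 2020.
- [Ose11] I. Oseledets. Tensor-train decomposition. SIAM J. Sci. Comput., 2011.
- [SSWZ23] Z. Song, B. Sun, O. Weinstein, R. Zhang. Quartic samples suffice for Fourier interpolation. FOCS 2023.
- [SZB21] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.

## A The Estimator and the Proof of Theorem 6

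Set

$$R=\lceil48m^2/\tau^2\rceil,\qquad\beta=\frac\tau{4\sqrt{qR}},\qquad\gamma=\beta^2/4 .$$

The algorithm starts from $p=0$ and proceeds in rounds, using fresh draws for every step. In a given round, let $r=(y-p(x))/2\in[-1,1]$ and $f=\mathbb E[r\mid Z]$.

**Building the features.** Put $\phi_0=1$. For $i=1,\dots,m$, form

$$\psi_i=\phi_{i-1}(Z_{<i})\otimes b_i(Z_i).$$

For $i<m$, use (C2) to compute a symmetric estimate $\widehat\Gamma_i$ of

$$\Gamma_i=\mathbb E\big[r\,r'\,\psi_i(U)\psi_i(U')^\top\big]$$

with operator norm error at most $1/R$. Let the columns of $V_i$ be $R$ leading orthonormal eigenvectors of $\widehat\Gamma_i$, or a full eigenbasis if the dimension is smaller. Set $\phi_i=V_i^\top\psi_i$. At the last step set $\phi_m=\psi_m$.

Whatever the estimation errors, the entries of each $\phi_i$ and each $\psi_i$ are exactly orthonormal, and there are at most $qR$ of them.

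The variables $U$ and $U'$ are independent, because they are conditionally independent given $S_i$ and each is independent of $S_i$. So every entry of $rr'\psi_i(U)\psi_i(U')^\top$ has second moment at most one. Entrywise medians of means with accuracy $1/(qR^2)$ therefore give $\widehat\Gamma_i$ from $O(q^2R^4\log(qR/\delta'))$ pairs, with failure probability $\delta'$.

**What the features capture.** We claim that, for every $H$,

$$|\mathbb E\,r\,\Pi H|\le\Big(\frac\tau4+\sqrt{qR}\,\max_a|\mathbb E\,r\phi_{m,a}|\Big)\vartheta(H). \tag{12}$$

Fix $i<m$ and put $h=\mathbb E[r\psi_i\mid S_i]$. Conditional independence gives $\Gamma_i=\mathbb E\,hh^\top$. Given $S_i$, the entries of $\psi_i$ remain orthonormal, so Bessel's inequality gives $|h|\le1$. Hence $\Gamma_i\succeq0$ and $\operatorname{tr}\Gamma_i\le1$.

It follows that the $(R+1)$st eigenvalue of $\Gamma_i$, if there is one, is at most $1/R$. That of $\widehat\Gamma_i$ is then at most $2/R$. With $Q=I-V_iV_i^\top$, we obtain

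$$Q\Gamma_iQ\preceq(3/R)I.$$

Now let $h_0=\mathbb E[h\mid Z_{>i}]=\mathbb E[f\psi_i\mid Z_{>i}]$. Jensen's inequality gives $\mathbb E\,h_0h_0^\top\preceq\Gamma_i$.

Let $P_i$ project onto the span of $\phi_i$ in the variables $Z_{\le i}$, with $P_0=I$. Then

$$(P_{i-1}\Pi_i-P_i)f=\psi_i(Z_{\le i})^\top Q\,h_0(Z_{>i}).$$

Across the $i$th cut, this function has squared operator norm $\|Q\,\mathbb E[h_0h_0^\top]\,Q\|_{\rm op}\le3/R$.

Define $f_i=P_i\Pi_{i+1}\cdots\Pi_mf$, so that $f_0=\Pi f$ and $f_{m-1}=f_m=P_mf$. The difference $f_{i-1}-f_i$ is obtained from the function above by a projection in the variables $Z_{>i}$, which cannot increase its operator norm. By (4),

$$|\mathbb E(\Pi f-P_mf)H|\le m\sqrt{3/R}\;\vartheta(H)\le\tfrac\tau4\,\vartheta(H).$$

Moreover $\mathbb E\,r\Pi H=\mathbb E(\Pi f)H$, and

$$|\mathbb E(P_mf)H|\le\|P_mf\|\,\|H\|\le\sqrt{qR}\,\max_a|\mathbb E\,r\phi_{m,a}|\;\vartheta(H).$$

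Together these prove (12).

**Updating the predictor.** Put $c_a=\operatorname{clip}(\beta\phi_{m,a})$. Since $|u-\operatorname{clip}u|\le u^2/4$ for real $u$,

$$\beta\,|\mathbb E\,r\phi_{m,a}|\le|\mathbb E\,rc_a|+\gamma . \tag{13}$$

Draw $M=O(\gamma^{-2}\log(qR/\delta'))$ seeds and define the functions

$$g_a(x)=\frac1M\sum_{l=1}^Mc_a(Z(x,\omega_l)).$$

Because $r$ is conditionally independent of $Z$ given $x$, the mean of $\mathbb E\,rg_a$ over the seeds is $\mathbb E\,rc_a$. By Hoeffding's inequality, these two numbers differ by at most $\gamma/2$ for every $a$, except with probability $\delta'$.

The *candidates* of this round are the functions $g_a$, $p$ and $\operatorname{sign}p$, and their negatives. All are bounded by one. Using $O(M)$ fresh examples, estimate $\mathbb E\,rg$ to within $\gamma/2$ for every candidate $g$. There are two cases.

- **Some estimate exceeds $2\gamma$.** Its candidate satisfies $\mathbb E(y-p)g\ge3\gamma$. Replace $p$ by $\operatorname{clip}(p+\gamma g)$ and begin a new round. Clipping cannot increase the risk, so $\mathcal R(p)$ falls by at least $6\gamma^2-\gamma^2=5\gamma^2$.

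- **No estimate exceeds $2\gamma$.** Return $p$. Every candidate has $|\mathbb E(y-p)g|\le5\gamma\le\tau$, which gives (8). Also $|\mathbb E\,rc_a|\le3\gamma$, so (13) gives $|\mathbb E\,r\phi_{m,a}|\le\beta$. Then (12) gives $|\mathbb E\,r\Pi H|\le\tau\vartheta(H)/2$, which is (7).

Since $\mathcal R(0)\le1$, there are at most $\gamma^{-2}$ rounds when all estimates are accurate, and we stop after that many in any case. A union bound with $\delta'=\delta\gamma^2/(m+2)$ gives the stated probability.

The vector $\phi_m$ is evaluated by $m$ matrix-vector products. The predictor is evaluated by applying its updates in order to the running value $p(x)$. All costs are therefore polynomial. ∎

## B Proof of Lemma 5

Optimality in (2) along the direction $g$ gives $\|g\|^2+\lambda\|g\|_k^2=\mathbb E\,yg\le\|g\|$. Hence $\|g\|\le1$ and

$$\|g\|^2+\lambda\|g\|_k^2\le1 . \tag{14}$$

**(a)** Let $x=u+z$ with $u,z$ independent. By stationarity, the map $k_z\mapsto k_{z+u}$ extends to a unitary operator $T_u$ on the Hilbert space of $k$. Put $\Sigma'=\mathbb E\,k_z\otimes k_z$ and $A=\Sigma'+\lambda I$. Then

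$$g(u+z)=\big\langle A^{1/2}T_u^*g,\ A^{-1/2}k_z\big\rangle_k .$$

The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms, so

$$\|g(u+z)\|_*^2\le\mathbb E\|A^{1/2}T_u^*g\|_k^2\cdot\mathbb E\|A^{-1/2}k_z\|_k^2=\big(\|g\|^2+\lambda\|g\|_k^2\big)\operatorname{tr}\varphi(\Sigma'),$$

where $\varphi(a)=a/(a+\lambda)$.

It remains to compare $\Sigma'$ with $\Sigma=\mathbb E\,T_u\Sigma'T_u^*$. Let $(h_j)$ be an orthonormal eigenbasis of $\Sigma$. Since $\varphi$ is concave, two applications of Jensen's inequality give

$$\varphi(\langle h_j,\Sigma h_j\rangle_k)\ge\mathbb E\,\varphi(\langle h_j,T_u\Sigma'T_u^*h_j\rangle_k)\ge\mathbb E\,\langle h_j,T_u\varphi(\Sigma')T_u^*h_j\rangle_k .$$

Summing over $j$ yields $s_\lambda(k)\ge\operatorname{tr}\varphi(\Sigma')$. Together with (14), this proves (a).

**(b)** Write $g=\int a\,e_\xi\,d\mu$, where $\int|a|^2d\mu\le1/\lambda$ by (14). The Minkowski and Cauchy–Schwarz inequalities give

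$$\|g-Pg\|^2\le\frac1\lambda\int\|e_\xi-Pe_\xi\|^2d\mu\le\frac1\lambda\Big(\frac{\lambda_0\varepsilon^2}{128}+\mu\{|\xi|>F\}\Big)\le\frac{\varepsilon^2}{64}.\qquad∎$$

## C Proof of Corollary 2

Let $\beta\in(0,1/2)$. Apply Proposition 9 with $N=\lceil4\beta^{-2}\rceil$ and $\tau=\beta^4$. We claim that

$$|\mathbb E(y-p)\,\sigma(\langle w,x\rangle)|=O(\beta) \tag{15}$$

for every unit vector $w$, whenever $\sigma=\operatorname{sign}(\cdot-b)$ or $\sigma$ is $1$-Lipschitz with $|\sigma(0)|\le1$. Since $\vartheta(1)=1$, we may assume $\sigma(0)=0$ in the Lipschitz case.

First truncate $\sigma$ to a function $\sigma_0$. In the sign case, set it to zero outside $[-1/\beta,1/\beta]$. In the Lipschitz case, clip $\sigma(a)$ to magnitude $(2/\beta-|a|)_+$. This preserves the Lipschitz constant and changes nothing on $[-1/\beta,1/\beta]$. In both cases, for $a\sim N(0,1)$ and all real $u$,

$$\mathbb E|\sigma(a)-\sigma_0(a)|\le\beta,\qquad\mathbb E|\sigma_0(a)-\sigma_0(a-u)|\le2|u|,\qquad\int_{\mathbb R}|\sigma_0|\le4\beta^{-2}.$$

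Next smooth $\sigma_0$. Let $J(u)$ be the probability density proportional to $(\sin(u/4)/u)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Define

$$g(x)=\int\sigma_0(\langle w,x\rangle-\beta u)J(u)\,du .$$

Then $\mathbb E|g(x)-\sigma(\langle w,x\rangle)|=O(\beta)$.

By Fourier inversion, $g$ is an integral of functions $e_\xi$ with $|\xi|\le1/\beta$ against a complex measure of total variation $O(\beta^{-3})$. Hence $\vartheta(g)=O(\beta^{-3})$, and (11) gives

$$\|g-g_{\le N}\|=O\big(\beta^{-3}e^{-1/\beta^2}\big)=O(\beta).$$

Proposition 9 now yields (15).

For (b), sum (15) over the units and use (6), with $\beta$ a small multiple of $\varepsilon/W$. For (a), every halfspace $h$ satisfies, by (8) and (15),

$$\mathbb E\,y\operatorname{sign}p\ \ge\ \mathbb E|p|-\tau\ \ge\ \mathbb E\,ph-\tau\ \ge\ \mathbb E\,yh-O(\beta).$$

A classifier $h$ has error $(1-\mathbb E\,yh)/2$, so $\operatorname{sign}p$ has the required error when $\beta$ is a small multiple of $\varepsilon$. With queries, simulate (1) with $B=e^{-1/N}I$. ∎

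## D Proof of Theorem 3

**(a)** We split the coordinates into binary digits, as in quantized tensor formats [Kho11]. Choose the least $L$ with $F^2d\,4^{-L}\le\lambda_0\varepsilon^2/128$. Let $Z_1,\dots,Z_{dL}$ be the first $L$ digits of each coordinate of $x$. With $m=dL+1$, let $Z_m\in[0,2^{-L})^d$ be the remainder.

These variables are independent and determined by $x$, and $x$ is a sum of functions of the individual $Z_j$. Conditions (C1) and (C2) hold with $S_i=Z_{>i}$, by sampling the required points and querying their labels.

Use a full basis $b_j$ for each digit and $b_m=1$. Then $\Pi$ averages over dyadic cells of side $2^{-L}$, so

$$\|e_\xi-\Pi e_\xi\|\le|\xi|\sqrt d\,2^{-L}.$$

Lemma 5 gives $\|g-\Pi g\|\le\varepsilon/8$ and $\vartheta(g)\le\sqrt s$ for every competitor. Theorem 6 with $\tau=\varepsilon/(8\sqrt s)$, followed by (6), gives (3).

**(b)** Let $\mathbf e_l$ be the coordinate vectors of $\mathbb Z_2^d$, and let $m=L+d$ with $L$ chosen below. Put $Z_j=a_j\mathbf e_{l_j}$, where the $a_j$ are independent uniform bits. For $j\le L$ the index $l_j$ is uniform, so $Z_j$ is one step of the walk. For $j>L$ set $l_j=j-L$.

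Then $x=\sum_jZ_j$ is uniform. Use full bases, so that $q\le d+1$ and $\Pi=I$. For the map in (C1), sample $Z_{\le L}$ and solve for the last $d$ bits. For (C2), take $S_i=Z_{>i}$ and write $z=\sum_{j>i}Z_j$.

- **If $i\le L$,** then $z$ is uniform. Read a segment $x_t,\dots,x_{t+2i}$. Its midpoint is uniform and independent of its increments, so it can play the role of $z$. Let $U$ and $U'$ be the increments in the two halves, and take the two endpoints with their labels. This has exactly the required law.

- **If $i>L$,** sample $Z_{>i}$. For each of the two copies, take a fresh example $(x,y)$ and sample $l_1,\dots,l_L$. If these indices cover all coordinates, choose $a_1,\dots,a_i$ uniformly subject to $\sum_{j\le i}Z_j=x+z$. Under the target law, given covering indices and $z$, the point $x$ is uniform and the bits have exactly this conditional law. Coverage fails with probability at most $de^{-L/d}$ per copy.

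Waiting $L$ steps between segments or examples likewise gives a fresh uniform start, except with probability $de^{-L/d}$. Theorem 6 needs $\mathrm{poly}(L,d,1/\tau,\log(1/\delta))$ draws. Thus $L=Cd\log(2d/(\tau\delta))$, for a large constant $C$, makes the total simulation error at most $\delta/2$.

Running Theorem 6 with failure probability $\delta/2$, we obtain $p$ satisfying (8) and

$$|\mathbb E(y-p)g|\le\tau\vartheta(g)\quad\text{for all }g.$$

Take $\tau=\varepsilon/(4s)$. The three claims follow.

1. The kernel claim follows from Lemma 5(a) and (6).

2. Every parity has $\vartheta(\chi)=1$, so $|\mathbb E\,y\chi|\ge\varepsilon$ implies $|\mathbb E\,p\chi|\ge\varepsilon/2$. Given query access to a function bounded by one, the algorithm of [GL89, KM93] lists all its Fourier coefficients of magnitude at least $\varepsilon/2$, with failure probability $\delta$, in time $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$. Apply it to $p$, which we can evaluate without further data, and rescale $\delta$.

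3. If $y=\operatorname{sign}g$ and $|g|\ge1$, then $(y-p)g\ge|y-p|$ pointwise. Since $\vartheta(g)\le\sum_\chi|c_\chi|\le s$,

$$\Pr[\operatorname{sign}p\ne y]\le\mathbb E|y-p|\le\mathbb E(y-p)g\le\tau s\le\varepsilon.\qquad∎$$

## E Proof of Proposition 4

We apply the Gaussian lifting of [GVV22] one time step at a time. Put $c=F/(2\pi\sqrt d)$. Given LWE inputs $(a_t,b_t)$, draw $x_{t+1}$ from $N(\rho x_t,(1-\rho^2)I)$ conditioned on

$$cx_{t+1}\equiv a_{t+1}\pmod 1.$$

This amounts to sampling $d$ univariate discrete Gaussians. Generate $x_0$ and a constant number of test points in the same way from $N(0,I)$. Attach the labels $y_t=\cos(2\pi b_t)$.

Let $A=(1-\rho^2)F^2/(2d)$. Under the true transition law, Poisson summation shows that each coordinate of $cx_{t+1}$ modulo one is within total variation

$$\sum_{j\ge1}e^{-Aj^2}\le2e^{-A}$$

of uniform. The same bound holds for $x_0$ and the test points. Our construction only replaces these residues by uniform ones. Since $A\ge\log(CdT)$, the trajectory and test points are within total variation $0.01$ of their intended law.

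In the planted case, $y=\cos(\langle\xi,x\rangle+2\pi e)$, where $\xi=2\pi cw$ and $|\xi|\le F$. The kernel $k(x,x')=\cos\langle\xi,x-x'\rangle$ has rank at most two, so $(k,1/100)\in\mathcal K$. The function $k_0=\cos\langle\xi,\cdot\rangle$ has $\|k_0\|_k=1$, and therefore

$$\mathcal R(g_{k,1/100})\le\mathcal R(k_0)+0.01\le4\pi^2\cdot10^{-4}+0.01<0.02 .$$

A successful learner thus has risk below $0.12$.

In the uniform case, $y$ is independent of $x$, with mean zero and variance $1/2$. Every predictor then has risk at least $1/2$.

Run the learner for $T$ steps and clip its predictor to $[-1,1]$. Answer "planted" if its average squared error on the test points is below $0.3$. This distinguishes the two cases with constant advantage. ∎
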